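\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}

\title{The Response Complexity of Blackwell Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with vector rewards, a closed convex set is approachable
exactly when each mixed action of the opponent has a \emph{response} that puts
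the expected reward in the set. Bernstein and Shimkin showed that responses
are all the agent needs to know about the target: one response per stage yields
Blackwell's rate $O(1/\sqrt T)$. We determine how many responses are actually
required. For $\ell$-dimensional rewards, we give an algorithm that attains the
same dimension-free rate with at most $15(\ell+1)\log T$ responses \emph{in the
entire game}, against any opponent and for any response map. We prove that
$\Omega(\ell\log T)$ responses are necessary for large $\ell$ and
$T\ge\ell^{1+\delta}$, even for a randomized agent facing an oblivious
opponent. The saving depends on the agent's freedom to use actions that no
response has recommended. Without that freedom $\Omega(T)$ responses are
necessary, already for four-dimensional rewards and a game of polylogarithmic
rank. As an application, regret minimization with global costs or with
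sample-path constraints requires only logarithmically many solutions of the
underlying offline problem.
\end{abstract}

\section{Introduction}

An agent and an opponent repeatedly play a matrix game whose entries $r(a,z)$
are vectors in $\R^\ell$. The agent wants the average of these vectors to be
close to a closed convex target set $S$, whatever the opponent does.
\citet{Bla56} proved that this can be achieved if and only if, for each mixed
action $q$ of the opponent, some mixed action $p$ of the agent satisfies
$r(p,q)\in S$. Such a $p$ is called a \emph{response} to $q$. When responses
exist, the distance to $S$ after $T$ stages can be made $O(1/\sqrt T)$.

Blackwell's strategy uses projections onto $S$. \citet{BS13} obtained the same
rate with an algorithm that never examines $S$. At each stage it solves a
scalar zero-sum game and asks for one response. This suits problems in which
the target is defined through the solutions of an offline optimization problem,
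such as regret minimization with global costs \citep{EKMM09} or with
sample-path constraints \citep{MTY09}. The response-based formulation has since
been used for approachability in unknown games \citep{MPS14}, for opportunistic
approachability \citep{MMOSZ26}, and for linear and profile swap regret
\citep{AFFLS26}.

In this formulation, all the difficulty specific to the target lies in the
responses. A single response may call for a non-convex optimization, a
simulation, or a consultation with the person whose preferences define $S$. It
is therefore natural to ask how many are needed. The algorithm of Bernstein and
Shimkin uses $T$ responses to reach distance $T^{-1/2}$, and the block strategy
of \citet{MPS14} uses about $\sqrt T$ to reach $T^{-1/4}$. Both need on the
order of $\varepsilon^{-2}$ responses for accuracy $\varepsilon$, and we know
of no earlier method that improves this exponent in general dimension. One
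might expect it to be unavoidable, since the response map need not be
continuous and the opponent can change its behavior at every stage.

We show that an exponentially smaller number suffices, and we identify it up to
a constant factor. Let $\rho$ be the diameter of the set of rewards.
\begin{itemize}
\item The agent can guarantee distance $3\rho/\sqrt T$ with at most
$15(\ell+1)\log T$ responses (Theorem~\ref{thm:upper}). Neither bound depends
on the number of actions, and the first does not depend on $\ell$.
\item For fixed $\delta>0$ and large $\ell$, distance $\varepsilon\rho$ with
$\varepsilon\le\ell^{-1/2-\delta}$ requires $\Omega(\ell\log(1/\varepsilon))$
responses (Theorem~\ref{thm:lower}). Blackwell's rate thus costs
$\Theta(\ell\log T)$ responses for $T\ge \ell^{1+\delta}$.
\item An agent that uses only actions appearing in past responses needs
$\Omega(T)$ responses for Blackwell's rate, even if $\ell=4$ and the game has
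rank $O(\log^4T)$ (Theorem~\ref{thm:restricted}).
\end{itemize}

The algorithm keeps a Gaussian weight on the cone of half-spaces that might
contain $S$, and plays against the mean half-space. The passage to a cone comes
from \citet{ABH11}. Cutting through a mean is the center-of-gravity method of
\citet{Lev65} and \citet{New65}, which \citet{BV04} implemented by sampling.
The closest technique is that of \citet{HHLL18}, who combine continuous
exponential weights with such cuts for online linear optimization with an
approximation oracle, using $O(\log T)$ calls \emph{per stage}. Three features
of our construction lead to a logarithmic \emph{total}. First, the value of a
scalar game tells the agent in advance whether a response is certain to produce
a cut, and in the remaining case no response is needed. Second, the weight near
the apex of the cone cannot be removed, which limits the number of cuts. Third,
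the Gaussian weight keeps both $\ell$ and $\log T$ out of the rate.

A separate literature treats agents that reach their own action set through an
optimization oracle. It includes the lazy leader of \citet{KV05}, the
algorithms for approximation oracles of \citet{KKL09}, \citet{Gar17} and
\citet{GM25}, and lower bounds in dimension polynomial in $T$ \citep{WGKT26}.
Theorem~\ref{thm:restricted} concerns the analogue of that model for response
oracles.

Section~\ref{sec:review} gives the model and the tools we use.
Section~\ref{sec:algo} presents and analyzes the algorithm, and
Section~\ref{sec:ext} interprets and extends it. The lower bounds are proved in
Section~\ref{sec:lower}. Section~\ref{sec:appl} treats generalized no-regret
problems, and Section~\ref{sec:conc} lists what remains open.

\section{Review of Approachability and the Response Model}\label{sec:review}

We fix notation, specify the agent's access to the target, and record two facts
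about log-concave distributions. Logarithms are natural. The norm $\|\cdot\|$
and the point-to-set distance $d(\cdot,\cdot)$ are Euclidean.

\subsection{The Repeated Game}

The action sets $\A$ and $\Z$ are finite. The reward $r:\A\times\Z\to\R^\ell$
is extended bilinearly to mixed actions, and
\[
\rho=\max_{a,z,a',z'}\|r(a,z)-r(a',z')\|>0 .
\]
At stage $n$ the agent selects $p_n\in\Delta(\A)$, draws $a_n$ from it, and
then sees the opponent's action $z_n$. Following \citet{BS13}, we state results
for the smoothed rewards
\[
r_n=r(p_n,z_n),\qquad \bar r_n=\frac1n\sum_{k=1}^n r_k .
\]
The vectors $r(a_k,z_k)-r_k$ are martingale differences of norm at most $\rho$.
Hence the realized average differs from $\bar r_n$ by at most $\rho/\sqrt n$ in
expected norm.

\subsection{Response Oracles}

\begin{assumption}\label{asm}
The set $S\subseteq\R^\ell$ is closed and convex. The agent knows $r$ and has a
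\emph{response oracle}, which on input $q\in\Delta(\Z)$ returns some
$p\in\Delta(\A)$ with $r(p,q)\in S$.
\end{assumption}

The agent is told nothing else about $S$. It may call the oracle any number of
times before each stage, on inputs of its choice, and we count the total number
of calls. If a call at $q^*$ returns $p^*$, we call $r(p^*,q^*)$ a \emph{target
point}. Our upper bounds allow the oracle to choose among valid responses
adversarially, as a function of the history. Our lower bounds use a fixed map
$q\mapsto p$.

For $\lambda\in\R^\ell$, let
\[
\val(\lambda)=\min_p\max_q\lambda\cdot r(p,q)=\max_q\min_p\lambda\cdot r(p,q),
\]
and let $p$ and $q^*$ be optimal for the minimizer and the maximizer. The
observation behind the algorithm of \citet{BS13} is that
\begin{equation}\label{eq:saddle}
\lambda\cdot r(p,z)\ \le\ \val(\lambda)\ \le\ \lambda\cdot r(p^*,q^*)
\qquad\text{for all } z\in\Z,\ p^*\in\Delta(\A).
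\end{equation}
They take $\lambda$ to be the average reward minus the average target point,
play $p$, and call the oracle at $q^*$. This gives
$d(\bar r_n,S)\le\rho/\sqrt n$ with $n$ calls.

\subsection{Log-Concave Distributions}

A nonzero linear functional of a random vector with a log-concave density again
has a log-concave density. We also use the following.

\begin{fact}[{\citealp[Lemmas 5.4 and 5.5]{LV07}}]\label{f:grunbaum}
Let $\xi$ be a real random variable with a log-concave density, mean $0$ and
variance $1$. Then $\Prob(\xi\ge0)\ge1/e$, and the density is at most $1$. In
particular, $\Prob(\xi\ge t)\ge 1/e-t$ for $t\ge0$.
\end{fact}

\begin{fact}[\citealp{BL76}]\label{f:BL}
If a Gaussian vector with identity covariance is conditioned on a convex set
with nonempty interior, the resulting covariance matrix has all eigenvalues at
most $1$.
\end{fact}

\section{Approachability with Logarithmically Many Responses}\label{sec:algo}

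Our algorithm uses the two inequalities in \eqref{eq:saddle} separately.
Suppose the agent conjectures that $S$ lies in the half-space
$\{v:\lambda\cdot v\le c\}$. If $\val(\lambda)\le c$, the first inequality lets
it force the next reward into this half-space without a call. If
$\val(\lambda)>c$, the second shows that any response to $q^*$ refutes the
conjecture. We choose the conjecture so that either outcome is useful.

In the algorithm and its analysis we subtract a fixed reward vector from all
rewards and divide by $\rho$, transforming $S$ accordingly. Thus $\rho=1$ and
$\|r(p,q)\|\le1$. Put $m=\ell+1$, and write $\hat v=(v,-1)\in\R^m$ for
$v\in\R^\ell$. The vector $\theta=(\lambda,c)$ represents the half-space
$\{v:\theta\cdot\hat v\le0\}$. The half-spaces containing a finite set $P$ of
target points form the convex cone
\[
C(P)=\{\theta\in\R^m:\ \theta\cdot\hat s\le0\ \text{ for all } s\in P\}.
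\]
This cone contains $\{(\lambda,c):c\ge\|\lambda\|\}$, so it has nonempty
interior. For $x\in\R^m$, let $\mu(P,x)$ be the Gaussian distribution with mean
$x$ and identity covariance, conditioned on $C(P)$. Denote its mean by
$\bar\theta$ and its covariance by $\Sigma$. We call $\theta$ a
\emph{$\beta$-center} of $\mu(P,x)$ if
\[
|(\theta-\bar\theta)\cdot u|\le\beta\sqrt{u^\top\Sigma u}
\qquad\text{for all }u\in\R^m .
\]
The mean itself always qualifies. The tolerance allows it to be estimated by
sampling.

\begin{algorithm}[t]
\caption{Approachability with Few Responses}\label{alg}
\textbf{Parameters:} $\eta,\beta>0$.

\textbf{Initialization:} Call the oracle at an arbitrary input, let $P$ consist
of the resulting target point, and set $x=0$.

\textbf{At stage $n=1,2,\dots$:}
\begin{enumerate}
\item Find a $\beta$-center $\theta=(\lambda,c)$ of $\mu(P,x)$.
\item Solve the scalar game $\lambda\cdot r$, obtaining $\val(\lambda)$, $p$ and
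$q^*$ as in \eqref{eq:saddle}.
\item If $\val(\lambda)>c$, obtain a response $p^*$ to $q^*$, add $r(p^*,q^*)$
to $P$, and return to Step 1.
\item Otherwise play $p_n=p$, observe $z_n$, and replace $x$ by
$x+\eta\hat r_n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $T\ge21$. Run Algorithm~\ref{alg} for
$T$ stages with
\[
\eta=\sqrt{\frac{2(\ell+1)\log T}{T}},\qquad \beta=\frac1{10\sqrt T}.
\]
For every sequence of actions of the opponent and of valid responses, the
algorithm makes at most $15(\ell+1)\log T$ calls. Moreover, if $P_n$ denotes
the set of target points at the end of stage $n$, then in the original units
\[
d(\bar r_n,S)\le d(\bar r_n,\conv P_n)\le\frac{3\rho\sqrt T}{n},
\qquad 1\le n\le T .
\]
In particular, $d(\bar r_T,S)\le3\rho/\sqrt T$.
\end{theorem}

With exact means the algorithm is deterministic. Apart from the calls, its cost
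lies in Steps 1 and 2, each of which is executed at most $T+15m\log T$ times.
Step 2 is a linear program. For Step 1, the average $\theta$ of $k$ independent
samples from $\mu(P,x)$ satisfies
$\E(\theta-\bar\theta)^\top\Sigma^{-1}(\theta-\bar\theta)=m/k$, so it is a
$\beta$-center with probability at least $1-m/(k\beta^2)$. Polynomial-time
log-concave sampling \citep{LV07} therefore gives a randomized implementation
that fails with probability at most $\alpha$ and uses a number of arithmetic
operations polynomial in $|\A|$, $|\Z|$, $\ell$, $T$ and $1/\alpha$. This is
more arithmetic than the algorithm of \citet{BS13} requires. The saving is in
the calls.

We derive the theorem from one inequality that controls the distance and the
number of calls together.

\begin{proposition}\label{prop:main}
Let $\beta\le\min\{1,\eta\}/10$. Consider any moment at which
Algorithm~\ref{alg} has completed $n$ stages and made $N$ calls in Step 3. Then
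\[
\frac{\eta^2n^2}{4}\,d(\bar r_n,\conv P)^2+0.3N
\ \le\ 1.15\,\eta^2n+m\log\bigl(1+\eta n\sqrt{2/m}\bigr)+3m ,
\]
where the first term is zero for $n=0$.
\end{proposition}

The proof uses the potential
\[
\Phi(P,x)=\log\int_{C(P)}(2\pi)^{-m/2}\,
e^{\theta\cdot x-\|\theta\|^2/2}\,d\theta .
\]
Its gradient and Hessian in $x$ are the mean and covariance of $\mu(P,x)$. We
first bound its change in each of the two branches of the algorithm.

\begin{lemma}\label{lem:step}
Let $\theta$ be a $\beta$-center of $\mu(P,x)$ with $\beta\le1/10$, and let
$\|v\|\le1$.
\begin{itemize}
\item[(i)] If $\theta\cdot\hat v\le0$, then
$\Phi(P,x+\eta\hat v)\le\Phi(P,x)+\sqrt2\,\beta\eta+\eta^2$.
\item[(ii)] If $\theta\cdot\hat v>0$, then
$\Phi(P\cup\{v\},x)\le\Phi(P,x)-0.3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma^2=\hat v^\top\Sigma\hat v$. By Fact~\ref{f:BL},
$0<\sigma\le\|\hat v\|\le\sqrt2$.

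(i) We have
$\bar\theta\cdot\hat v\le\theta\cdot\hat v+\beta\sigma\le\sqrt2\,\beta$.
Fact~\ref{f:BL} bounds the Hessian of $\Phi(P,\cdot)$ at every point, so
\[
\Phi(P,x+\eta\hat v)\le\Phi(P,x)+\eta\,\bar\theta\cdot\hat v
+\tfrac12\eta^2\|\hat v\|^2 ,
\]
and the claim follows.

(ii) Here $\bar\theta\cdot\hat v>-\sigma/10$. Let $\Theta$ have distribution
$\mu(P,x)$, and put $\xi=(\Theta-\bar\theta)\cdot\hat v/\sigma$. By
Fact~\ref{f:grunbaum},
\[
\Prob(\Theta\cdot\hat v>0)\ge\Prob(\xi\ge1/10)\ge 1/e-1/10 .
\]
The change in the potential is
$\log\Prob(\Theta\cdot\hat v\le0)\le\log(1.1-1/e)<-0.3$.
\end{proof}

Next we bound the potential from below. The bound does not deteriorate as
points are added to $P$.

\begin{lemma}\label{lem:floor}
Let $P$ be a nonempty finite subset of the unit ball, let $\|v\|\le1$, and let
$t\ge0$. Then
\[
\Phi(P,t\hat v)\ \ge\ \frac{t^2}{4}\,d(v,\conv P)^2
-m\log\bigl(1+t\sqrt{2/m}\bigr)-3m .
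\]
\end{lemma}

\begin{proof}
Write $x=t\hat v$ and $D=d(v,\conv P)$. If $D>0$, there is a unit vector
$\lambda$ such that $\lambda\cdot v-c=D$, where
$c=\max_{s\in P}\lambda\cdot s\in[-1,1]$. The vector $\theta^\circ=(\lambda,c)$
lies in $C(P)$, has squared norm at most $2$, and satisfies
$\theta^\circ\cdot x=tD$. Let $y=tD\,\theta^\circ/\|\theta^\circ\|^2$ be the
projection of $x$ onto the line through $\theta^\circ$. If $D=0$, let $y=0$. In
both cases
\[
y\in C(P),\qquad y\cdot x=\|y\|^2\ge t^2D^2/2,\qquad\|x-y\|\le\|x\| .
\]

Put $b=(1+\|x\|/\sqrt m)^{-1}\le1$, and consider the cube
\[
Q=[0,b]^\ell\times[\,b\sqrt\ell,\ b\sqrt\ell+b\,].
\]
Every $(\lambda',c')\in Q$ has $\|\lambda'\|\le c'$. Hence $Q\subseteq C(P)$,
and $y+Q\subseteq C(P)$ because $C(P)$ is a convex cone. For $u\in Q$ we have
$\|u\|^2\le b^2(2\ell+2\sqrt\ell+1)\le3mb^2$, so
\[
\|u\|\,\|x\|+\tfrac12\|u\|^2\le\sqrt3\,mb\bigl(\|x\|/\sqrt m+1\bigr)=\sqrt3\,m .
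\]
It follows that
\[
(y+u)\cdot x-\tfrac12\|y+u\|^2
=\tfrac12\|y\|^2+u\cdot(x-y)-\tfrac12\|u\|^2
\ \ge\ \tfrac14t^2D^2-\sqrt3\,m .
\]
Now restrict the integral defining $\Phi$ to $y+Q$, which has volume $b^m$. The
lemma follows from $\|x\|\le\sqrt2\,t$ and $\sqrt3+\frac12\log(2\pi)<3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Initially $\Phi\le0$, since it is the logarithm of a probability. By
\eqref{eq:saddle}, a target point $s$ obtained in Step 3 satisfies
$\lambda\cdot s\ge\val(\lambda)>c$. By Lemma~\ref{lem:step}(ii), adding it
lowers $\Phi$ by at least $0.3$. A reward obtained in Step 4 satisfies
$\lambda\cdot r_n\le\val(\lambda)\le c$. By Lemma~\ref{lem:step}(i), the update
of $x$ raises $\Phi$ by at most $(1+\sqrt2/10)\eta^2\le1.15\eta^2$. Therefore
\[
\Phi(P,x)\le1.15\,\eta^2n-0.3N .
\]
Since $x=\eta n\,(\bar r_n,-1)$, Lemma~\ref{lem:floor} applies with $t=\eta n$
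and $v=\bar r_n$ (with any $v$ if $n=0$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The parameters satisfy $\beta\le\min\{1,\eta\}/10$. For $n\le T$ and $T\ge21$,
\[
1+\eta n\sqrt{2/m}\le1+2\sqrt{T\log T}\le T
\qquad\text{and}\qquad 3\le\log T .
\]
The right-hand side in Proposition~\ref{prop:main} is thus at most
$4.3\,m\log T$. Consequently $N\le14.4\,m\log T$ at all times, so every loop
through Steps 1--3 terminates. Including the initial call, the total is at most
$15m\log T$. The same inequality gives
\[
n^2d(\bar r_n,\conv P_n)^2\le17.2\,m\log T/\eta^2=8.6\,T<9T .
\]
Finally, $\conv P_n\subseteq S$ by convexity. Undoing the normalization
multiplies distances by $\rho$.
\end{proof}

\section{Interpretation and Extensions}\label{sec:ext}

We relate the algorithm to Blackwell's strategy, remove the need to know $T$,
and note which parts of the model the analysis does not use.

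\subsection{The Mean and the Mode}

The mode of $\mu(P,x)$ is the projection of $x$ onto $C(P)$. Equivalently, it
is $x$ minus its projection onto the cone generated by $\{\hat s:s\in P\}$.
This is Blackwell's steering direction for the part of the lifted target that
is known so far. The mode usually lies on the boundary of $C(P)$, where a
refutation may eliminate very few half-spaces. The mean serves equally well for
steering, by Lemma~\ref{lem:step}(i), and refuting it eliminates a constant
fraction of the weight.

The agent need not learn $S$ to any useful accuracy. The polytope $\conv P_n$
may be a small part of $S$. It is guaranteed only to be close to the average
reward that actually occurs, and it certifies the agent's performance.

\subsection{Unknown Horizon}

Without knowledge of $T$, either guarantee of Theorem~\ref{thm:upper} can be
kept at a logarithmic cost in the other.

\begin{proposition}\label{prop:anytime}
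Under Assumption~\ref{asm}, each of the following can be guaranteed
simultaneously for all $n\ge2$, with absolute constants.
\begin{itemize}
\item[(i)] $d(\bar r_n,S)=O(\rho/\sqrt n)$, with $O(\ell\log^2n)$ calls in the
first $n$ stages.
\item[(ii)] $d(\bar r_n,S)=O(\rho\sqrt{\log n/n})$, with $O(\ell\log n)$ calls
in the first $n$ stages.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Restart the algorithm on consecutive blocks of lengths $T_j=32\cdot2^j$,
$j\ge0$. If stage $n$ lies in block $j$, then $T_j<n+32$. By
Theorem~\ref{thm:upper} and the convexity of $d(\cdot,S)$,
\[
n\,d(\bar r_n,S)\le3\rho\sum_{i\le j}\sqrt{T_i}=O(\rho\sqrt n).
\]
The number of calls is at most $15m\sum_{i\le j}\log T_i=O(\ell\log^2n)$.

(ii) Run the algorithm without restarting. For $j\ge0$, use
$\eta=\sqrt m\,2^{-j}$ and $\beta=2^{-j}/10$ on the stages
$4^{j-1}<n\le4^j$, and halve $x$ whenever $j$ increases. Then
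$x=\eta n(\bar r_n,-1)$ still holds. Since $C(P)$ is a cone, the substitution
$\theta=2\theta'$ gives
\[
\Phi(P,x/2)\le\Phi(P,x)+m\log2 .
\]
By Lemma~\ref{lem:step}(i), the stages with a given $j$ raise $\Phi$ by at most
$1.15m$ in total. After stage $n$ we therefore have $\Phi\le2m(j+1)-0.3N$.
Since $mn/4\le\eta^2n^2\le mn$, Lemma~\ref{lem:floor} yields
\[
\frac{mn}{16}\,d(\bar r_n,\conv P)^2+0.3N
\le2m(j+1)+m\log(1+\sqrt{2n})+3m=O(m\log n).\qedhere
\]
\end{proof}

\subsection{Convex Action Sets and Changing Games}

The proofs use the game only through \eqref{eq:saddle} and the bound
$\|r\|\le1$. They therefore apply to bi-affine rewards on compact convex action
sets of any finite dimension. They also apply when an adversary announces a new
game before each stage, provided that its rewards lie in the unit ball and that
the oracle answers for the current game and the same set $S$. The agent may
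then face $T$ different games and ask for a response in only $O(\ell\log T)$ of
them.

\section{Lower Bounds}\label{sec:lower}

In this section the agent may randomize and has unlimited computational power.
It has \emph{budget} $N$ if it never makes more than $N$ calls. The opponent
plays a sequence fixed in advance.

\subsection{Optimality of the Number of Responses}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1]$ there are $c_\delta>0$ and $\ell_\delta$ with the
following property. Let $\ell\ge\ell_\delta$,
$0<\varepsilon\le\ell^{-1/2-\delta}$ and $T\ge\varepsilon^{-2}$. There is a
finite game with rewards in $\R^\ell$ such that, for every agent with budget
$N\le c_\delta\,\ell\log(1/\varepsilon)$, some polyhedron $S$, response map for
$S$, and sequence $z_1,\dots,z_T$ give
\[
\E\,d(\bar r_T,S)>\varepsilon\rho .
\]
\end{theorem}

Take $\varepsilon=C/\sqrt T$ for a constant $C\ge1$. Since $\delta$ is
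arbitrary, the number of calls in Theorem~\ref{thm:upper} is optimal up to a
constant factor for large $\ell$ and $T\ge\ell^{1+\delta}$. The exponent cannot
be lowered to $1$, because $T$ calls always suffice.

In the proof the agent must carry out $\Omega(\ell)$ binary searches, each of
depth $\Omega(\log(1/\varepsilon))$. There are two difficulties. The agent could
offset a mistake by credit earned earlier, so we let the stakes grow
geometrically. It could also advance all the searches with a single mixed
input, so we protect each search by a random key that is disclosed only when
the search begins. Hiding later parts of an instance from early queries is
familiar from lower bounds for parallel convex optimization \citep{Nem94}.

\begin{proof}
Put $B=1/(\varepsilon\sqrt\ell)\ge\ell^\delta$ and
\[
h=\Bigl\lceil\frac{12}\delta\Bigr\rceil,\quad
I=\Bigl\lfloor\frac{\ell}{2h+6}\Bigr\rfloor,\quad
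J=\Bigl\lfloor\frac{\log B}{3\log80}\Bigr\rfloor,\quad
M=\bigl\lceil(IJ)^{1/h}\bigr\rceil,\quad
\tau=\Bigl\lfloor\frac{T}{2I\,40^J}\Bigr\rfloor .
\]
For large $\ell_\delta$ we have $I\ge1$ and $J\ge4$. Also
$2I\,40^J\le\ell B^2\le T$, so $\tau\ge T/(4I\,40^J)$. Since
$\log(1/\varepsilon)\le(1+\frac1{2\delta})\log B$, we can choose $c_\delta$ so
that
\begin{equation}\label{eq:budget}
N\le I(J-2)/8 .
\end{equation}

\emph{The game.} The set of keys is $\mathcal K=\{1/M,2/M,\dots,1\}^h$, so
$|\mathcal K|\ge IJ$. For $b\in\{\pm1\}^J$ and $0\le j\le J$, let
\[
y_j(b)=\frac12+\sum_{t=1}^jb_t3^{-t}\in(0,1),
\]
and let $\mathcal Y$ be the set of all these numbers. Bounding the tail of the
sum gives
\begin{equation}\label{eq:gap}
\tfrac12\,3^{-j}\le b_j\bigl(y_J(b)-y_{j-1}(b)\bigr)\le\tfrac32\,3^{-j},
\qquad1\le j\le J .
\end{equation}
Take $\A=\{\pm1\}^I$ and
$\Z=\{\varnothing\}\cup(\{1,\dots,I\}\times\mathcal K\times\mathcal Y)$. A
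reward vector consists of $2I$ blocks of length $h+3$, indexed by $(i,\sigma)$
with $1\le i\le I$ and $\sigma=\pm1$, and is padded with zeros to length
$\ell$. Set $r(a,\varnothing)=0$. The vector $r(a,(i,k,y))$ equals
$(1,y,k,\|k\|^2)$ in block $(i,a_i)$ and is zero elsewhere. Thus $\rho\le4h$.

\emph{The target and the oracle.} For each $i$, draw $k^i\in\mathcal K$ and
$b^i\in\{\pm1\}^J$ uniformly and independently, and put $w_i=y_J(b^i)$. Let
$F_{i,\sigma}$ be the linear functional with coefficients
\[
\bigl(-\sigma w_i-2M^2\|k^i\|^2,\ \sigma,\ 4M^2k^i,\ -2M^2\bigr)
\]
on block $(i,\sigma)$ and zero coefficients elsewhere. Its norm is at most
$10hM^2$. When that block equals $(1,y,k,\|k\|^2)$, its value is
\[
\sigma(y-w_i)-2M^2\|k-k^i\|^2 .
\]
Let $S=\{v:F_{i,\sigma}(v)\le0\text{ for all }i,\sigma\}$. On input $q$, the
oracle returns the pure action $a$ in which $a_i=-1$ if
\begin{equation}\label{eq:test}
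\sum_{k,y}q(i,k,y)\bigl[\,y-w_i-2M^2\|k-k^i\|^2\,\bigr]>0,
\end{equation}
and $a_i=+1$ otherwise.

This is a valid response. Block $(i,-a_i)$ of $r(a,q)$ vanishes. If $a_i=+1$,
then $F_{i,+1}(r(a,q))$ is the sum in \eqref{eq:test}, which is nonpositive. If
$a_i=-1$, then $\sum_{k,y} q(i,k,y)(y-w_i)>0$, so $F_{i,-1}(r(a,q))<0$.

Say that $q$ \emph{tries the key $k$ at $i$} if
$\sum_yq(i,k,y)>\frac12\sum_{k',y}q(i,k',y)$. Each input tries at most one key
at $i$. The bracket in \eqref{eq:test} is at most $1$ for $k=k^i$ and at most
$-1$ for $k\ne k^i$. Hence $a_i=+1$ unless $q$ tries $k^i$ at $i$. Note also
that $a_i$ depends only on $q$, $k^i$ and $b^i$.

\emph{The opponent.} The play begins with $I$ consecutive periods. Each has $J$
phases, and phase $j$ lasts $\tau40^j$ stages. Together they take at most
$2I\tau40^J\le T$ stages. For each $i$, draw independently an index $J_i$ that
equals $J$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,J\}$.
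Throughout each phase $j\le J_i$ of period $i$, the opponent plays
$(i,k^i,y_{j-1}(b^i))$. At all other stages it plays $\varnothing$.

The agent \emph{errs} in phase $j\le J_i$ of period $i$ if the probability that
$p_n$ assigns to $\{a:a_i=-b^i_j\}$, averaged over that phase, is at least
$1/2$. Period $i$ is \emph{lost} if the agent errs in phase $J_i$.

\emph{The cost of lost periods.} Suppose that period $i$ is lost, and put
$j=J_i$ and $\sigma=-b_j^i$. Only phases $1,\dots,j$ of period $i$ contribute
to block $(i,\sigma)$. By \eqref{eq:gap},
\[
T\,F_{i,\sigma}(\bar r_T)
\ge\frac\tau4\Bigl(\frac{40}3\Bigr)^j
-\frac{3\tau}2\sum_{t=1}^{j-1}\Bigl(\frac{40}3\Bigr)^t
\ge\tau\Bigl(\frac{40}3\Bigr)^j\Bigl(\frac14-\frac9{74}\Bigr)\ge\tau .
\]
In this block, $\bar r_T$ therefore differs from every point of $S$ by at least
$\tau/(10hM^2T)$. Let $W\le I$ be the number of lost periods. Different periods
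use different blocks, so
\begin{equation}\label{eq:dist}
d(\bar r_T,S)\ge\frac{\tau\sqrt W}{10hM^2T}
\ge\frac{W}{40\,hM^2\,40^J\,I^{3/2}} .
\end{equation}

\emph{The number of lost periods.} Fix $i$, and let $\Prob_i$ denote
probability conditioned on $J_i=J$. Let $N_i$ be the number of calls made in
period $i$, where a call belongs to the stage that it precedes. Let $G_i$ be
the event that no call before period $i$ tries $k^i$ at $i$.

We first claim that
\begin{equation}\label{eq:key}
\Prob_i(G_i^c)\le N/|\mathcal K|\le1/8 .
\end{equation}
Fix the agent's randomness and all random variables other than $k^i$ and $b^i$.
Consider the run up to the start of period $i$ in which coordinate $i$ of every
answer is replaced by $+1$. This run depends on neither $k^i$ nor $b^i$, and it
tries at most $N$ keys at $i$. The true run agrees with it until $k^i$ is first
tried at $i$. So $G_i$ fails only if $k^i$ is one of those keys, which proves
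\eqref{eq:key}. This also shows that on $G_i$ the run before period $i$ does
not depend on $b^i$.

Next we claim that
\begin{equation}\label{eq:code}
\Prob_i(G_i,\ N_i\le J-3,\ \text{no error in period }i)\le1/8 .
\end{equation}
Fix all randomness except $b^i$. To each value of $b^i$ for which the event
occurs, assign the string formed by coordinate $i$ of the answers received in
period $i$, padded with $+1$ to length $J-3$. Suppose that two such values
$b\ne b'$ receive the same string, and let $j$ be the first index at which they
differ. The two runs agree before period $i$, and the opponent's actions agree
through phase $j$ of that period. By induction over the calls and stages, the
inputs, the answers and the mixed actions also agree through phase $j$. Since
$b_j=-b_j'$, the agent errs in this phase in one of the two runs, which is a
contradiction. The assignment is thus injective, and at most $2^{J-3}$ of the
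$2^J$ values of $b^i$ belong to the event. This proves \eqref{eq:code}.

Finally, $\Prob(J_i=J)\ge1/2$ and $\sum_iN_i\le N$. By \eqref{eq:budget},
\[
\sum_i\Prob_i(N_i\ge J-2)\le2\sum_i\Prob(N_i\ge J-2)\le\frac{2N}{J-2}\le\frac I4 .
\]
Combining this with \eqref{eq:key} and \eqref{eq:code} gives
$\sum_i\Prob_i(\text{some error in period }i)\ge I/2$. The run through phase
$j$ of period $i$ is the same for all values $J_i\ge j$, and
$\Prob(J_i=j)\ge1/(2J)$. Hence
\[
\E W=\sum_{i,j}\Prob(J_i=j)\,\Prob_i(\text{error in phase $j$ of period $i$})
\ge\frac I{4J}.
\]

\emph{Conclusion.} Substitute this in \eqref{eq:dist}, and use $\rho\le4h$ and
$I\le\ell$:
\[
\E\,d(\bar r_T,S)\ge\frac{\rho}{640\,h^2M^2J\,40^J\sqrt\ell}
=\varepsilon\rho\cdot\frac{B}{640\,h^2M^2J\,40^J}.
\]
Here $J40^J\le80^J\le B^{1/3}$. Moreover $IJ\le\ell B\le B^{2/\delta}$, so
$M^2\le4B^{1/3}$. The last fraction is therefore at least
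$B^{1/3}/(2560h^2)$, which exceeds $1$ when $\ell_\delta$ is large. The bound
holds on average over $(k^i,b^i,J_i)_{i\le I}$, and hence for some value of
these variables.
\end{proof}

\subsection{When the Actions Must Come from the Oracle}

Algorithm~\ref{alg} plays optimal actions of scalar games, which may be quite
different from the responses it has seen. Call an agent \emph{restricted} if
each $p_n$ is supported on pure actions that appear in the support of some
response received so far. An agent that plays only mixtures of past responses
is restricted.

Say that the game has \emph{rank} at most $D$ if $r(a,z)$ is a bilinear
function of $\phi(a)$ and $\psi(z)$ for some maps $\phi:\A\to\R^D$ and
$\psi:\Z\to\R^D$. In view of Theorem~\ref{thm:upper}, one might hope that a
number of calls polynomial in $\ell$, $D$ and $\log T$ suffices for a
restricted agent. This is false.

\begin{theorem}\label{thm:restricted}
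There is an absolute constant $c>0$ with the following property. For every
$N\ge2$ there are a finite game of rank $O(\log^4N)$ with rewards in $\R^4$, a
polyhedron $S$, and a response map for $S$, such that for every $T\ge192N$ and
every restricted agent with budget $N$, some sequence $z_1,\dots,z_T$ gives
\[
\E\,d(\bar r_T,S)\ge c\rho/\sqrt N .
\]
This holds even if the agent knows $S$ and the response map.
\end{theorem}

Taking $N$ to be a small multiple of $T$ shows that a restricted agent needs
$\Omega(T)$ calls for Blackwell's rate. In the same games, Algorithm~\ref{alg}
needs $O(\log T)$.

The proof makes the agent follow a transient random walk. Random walks were
used for lower bounds with switching costs by \citet{CDS13}. To keep the rank
small we use the standard fingerprinting idea from communication complexity
\citep{KN97}.

\begin{proof}
Choose $K=4^j$ with $48N\le K<192N$. Put $\gamma=1/(8\sqrt K)=2^{-j-3}$ and
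$L=j+13$, and let $G$ be the set of multiples of $2^{-L}$ in $[0,1]$.

\emph{A comparison function of low rank.} Write $a\in G$ in binary as
$a=\sum_{t=0}^La^{(t)}2^{-t}$, and let $a^{<t}=(a^{(0)},\dots,a^{(t-1)})$.
Assign a unit vector $u(\pi)$ to each binary string $\pi$ of length at most
$L$, so that $|u(\pi)\cdot u(\pi')|\le1/(2L)$ for $\pi\ne\pi'$. There are fewer
than $2^{L+1}$ strings. By Hoeffding's inequality and a union bound, normalized
random sign vectors in dimension $O(L^3)$ have this property with positive
probability. For $a,z\in G$, define
\[
g(a,z)=\sum_{t=0}^L\bigl(z^{(t)}-a^{(t)}\bigr)\,u(a^{<t})\cdot u(z^{<t}).
\]
Then $g(a,a)=0$. If $a\ne z$, the terms before the first differing digit
vanish, that digit contributes $\operatorname{sign}(z-a)$, and the later terms
sum to at most $1/2$ in absolute value. Thus
\begin{equation}\label{eq:g}
|g(a,z)|\le\tfrac32,\qquad(z-a)\,g(a,z)\ge\tfrac12|z-a| .
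\end{equation}

\emph{The game and the oracle.} Let $\A=\Z=G^3$, apply $g$ coordinatewise, and
set
\[
r(a,z)=\bigl(g(a,z),\ a\cdot g(a,z)\bigr)\in\R^3\times\R .
\]
Each coordinate of $r$ is a sum of $O(L^4)$ products of a function of $a$ and a
function of $z$, so the rank is $O(L^4)$. By \eqref{eq:g}, $\rho\le11$. With
$\kappa=\frac92\,2^{-L}$, let
\[
S=\{(v,t):\ w\cdot v\le t+\kappa\ \text{ for all }w\in[0,1]^3\}.
\]
Given $q$ and a coordinate $i$, the function $f(a)=\sum_zq(z)g(a,z_i)$ on $G$
satisfies $f(0)\ge0\ge f(1)$. There are therefore two neighboring grid points
and a distribution on them under which $\E f(a)=0$. For this distribution,
$|\E[af(a)]|\le\frac32\,2^{-L}$. The oracle returns the product $p$ of the
three distributions. Then $r(p,q)=(0,t)$ with $|t|\le\kappa$, so $p$ is a valid
response. It is supported on at most $8$ actions, so the agent has access to at
most $8N\le K/6$ pure actions during the entire game.

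\emph{The opponent.} Let $\zeta_1,\dots,\zeta_K$ be a walk that starts at
$(\frac12,\frac12,\frac12)$. Its three coordinates take independent fair steps
$\pm\gamma$, and each is absorbed at $0$ and $1$. This is a martingale with
values in $G^3$. Divide the horizon into $K$ blocks of at least $T/(2K)$ stages
each, and let the opponent play $\zeta_k$ in block $k$.

Without absorption, the probability of ever returning to the current position
is at most
\[
\sum_{t\ge1}\Bigl(\tbinom{2t}t4^{-t}\Bigr)^3\le\sum_{t\ge1}(\pi t)^{-3/2}<0.47 .
\]
By Kolmogorov's inequality, some coordinate is absorbed with probability at
most $12K\gamma^2=3/16$. Counting last visits, we find that the expected number
of distinct points among the $\zeta_k$ is at least $(0.53-3/16)K\ge K/3$.

Distinct points of the walk are at least $\gamma$ apart in the norm
$\|\cdot\|_1$. Each pure action is therefore at distance less than $\gamma/2$
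from at most one of them. In expectation, there are consequently at least $K/6$
blocks $k$ in which every action available to the agent satisfies
$\|\zeta_k-a\|_1\ge\gamma/2$.

\emph{The distance.} Use the constraint of $S$ indexed by $w=\zeta_K$. Since
$\|(w,-1)\|\le2$,
\[
2\,d(\bar r_T,S)\ge
\frac1T\sum_{n=1}^T\sum_ap_n(a)\,(\zeta_K-a)\cdot g(a,z_n)-\kappa .
\]
Given the agent's randomness and $z_1,\dots,z_n$, the mixed action $p_n$ is
determined and the conditional mean of $\zeta_K$ is $z_n$. Taking expectations
and using \eqref{eq:g}, we get
\[
2\,\E\,d(\bar r_T,S)\ge
\frac1{2T}\,\E\sum_{n,a}p_n(a)\|z_n-a\|_1-\kappa
\ge\frac1{2T}\cdot\frac K6\cdot\frac T{2K}\cdot\frac\gamma2-\kappa
=\frac\gamma{48}-\kappa .
\]
Since $\kappa<\gamma/200$, this gives
$\E\,d(\bar r_T,S)\ge\gamma/128=1/(1024\sqrt K)$. Some realization of the walk
satisfies the same bound. The theorem follows from $K<192N$ and $\rho\le11$.
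\end{proof}

\section{Generalized No-Regret Algorithms}\label{sec:appl}

We apply Theorem~\ref{thm:upper} to the framework of \citet[Section 5]{BS13}.
The agent has a payoff $v(a,z)\in\R^{\ell_0}$, and each $q\in\Delta(\Z)$
determines a set $V^*(q)$ of acceptable payoffs. The \emph{offline problem} at
$q$, assumed to be feasible, is to find $p$ with $v(p,q)\in V^*(q)$. Let
$\bar v_T$ be the average smoothed payoff and $\bar q_T$ the opponent's
empirical distribution. Take $r(p,q)=(v(p,q),q)$, and let $S$ be the closed
convex hull of $\{(v,q):v\in V^*(q)\}$. A solver for the offline problem is
then a response oracle, and Theorem~\ref{thm:upper} gives the following.

\begin{corollary}\label{cor}
Let $T\ge21$ and $\varepsilon=3\rho/\sqrt T$. Algorithm~\ref{alg} solves the
offline problem at no more than $15(\ell_0+|\Z|+1)\log T$ points $q_j^*$. If
$p_j^*$ are the solutions, there is a probability vector $(\alpha_j)$ such that
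\[
\Bigl\|\bar v_T-\sum_j\alpha_jv(p_j^*,q_j^*)\Bigr\|\le\varepsilon,
\qquad
\Bigl\|\bar q_T-\sum_j\alpha_jq_j^*\Bigr\|\le\varepsilon .
\]
\end{corollary}

\subsection{Global Cost Functions}

For a continuous cost $G$, the offline problem is to attain
$G^*(q)=\min_pG(v(p,q))$, which need not be a convex program. Let $F\le G$ be
convex and $L$-Lipschitz, and let $F^*\ge G^*$ be concave and $L^*$-Lipschitz.
Then $F(v(p_j^*,q_j^*))\le F^*(q_j^*)$ for each $j$. Jensen's inequality and
Corollary~\ref{cor} give
\[
F(\bar v_T)\le F^*(\bar q_T)+(L+L^*)\varepsilon .
\]
This holds for all such pairs at once, and the agent need not know any of them.
If $G$ is convex, $G^*$ is concave, and both are Lipschitz, we may take $F=G$
and $F^*=G^*$. The regret of \citet{EKMM09} is then $O(1/\sqrt T)$ after
$O((\ell_0+|\Z|)\log T)$ minimizations of the cost.

\subsection{Constrained Regret Minimization}

Let $v=(u,c)$ consist of a scalar reward and a cost vector, and let $\Gamma$ be
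a closed convex constraint set. The offline problem is to attain
\[
u^*_\Gamma(q)=\max\{u(p,q):c(p,q)\in\Gamma\}.
\]
By the same argument, for every convex $L$-Lipschitz function
$F\le u^*_\Gamma$,
\[
d(\bar c_T,\Gamma)\le\varepsilon,\qquad
\bar u_T\ge F(\bar q_T)-(1+L)\varepsilon .
\]
This is a finite-time form of the convex-hull guarantee of \citet{MTY09}. The
agent needs no description of $\Gamma$ beyond the solutions of
$O((\ell_0+|\Z|)\log T)$ offline problems.

\section{Conclusion}\label{sec:conc}

An agent that knows the game can approach an unknown convex target at
Blackwell's rate with $O(\ell\log T)$ responses, and this is optimal for large
$\ell$ and $T\ge\ell^{1+\delta}$. If its actions must also come from the
responses, it may need $\Omega(T)$ of them even in a game of polylogarithmic
rank.

Two gaps remain. We have not determined the exact order of the number of calls
when $T$ is below $\ell^{1+\delta}$. We also do not know whether a single
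strategy can attain the rate $O(\rho/\sqrt n)$ with $O(\ell\log n)$ calls for
all $n$ at once, since Proposition~\ref{prop:anytime} achieves each of these
only at a logarithmic cost in the other.

\end{document}
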